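\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{informal}[1]{\par\medskip\noindent\textbf{#1 (Informal).}\itshape}{\par\medskip}
\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{\bf #1.}\ }
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Gap}{\textnormal{\textsc{InfoGap}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MA}{\mathrm{MA}}

\title{How Many Bins Does an Informative Predictor Need?\\
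Instance-Optimal Online Binning for All Decision Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic forecasts are often rounded to a short list of values, so that their calibration can be checked and repaired. Rounding costs the users of the forecasts some payoff. The informativeness gap of Feng, Qian and Tang measures the largest such cost over all normalized decision problems. We determine, up to subpolynomial factors, how many values are needed to keep this gap small, for any fixed number $K$ of outcomes and for every stream of forecasts.

Our benchmark knows both the whole stream and the decision problem. Suppose that for each problem it can lose at most $\eps$ with $n$ values. We show that one deterministic online rule, which knows neither, uses $n\cdot\mathrm{polylog}(1/\eps)$ values and loses at most $\eps^{1-o(1)}$ in all problems simultaneously. In particular, the optimal worst-case gap with $N$ values is $N^{-2/(K-1)+o(1)}$, whereas any list fixed in advance has gap $\Omega(N^{-1/(K-1)})$. For $K\ge3$ the overhead of online rules cannot be made polylogarithmic, although that of offline rules can.

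The main tool is a Doob-type maximal inequality for convex functions: with high probability, one convex function dominates the Bregman divergences of all members of a martingale of convex functions, up to a factor $\eps^{-o(1)}$ at resolution $\eps$.
\end{abstract}

\section{Introduction}

A model that outputs probabilities may never output the same value twice. Its calibration is then hard to verify, since calibration concerns the outcomes that follow a given prediction. The standard remedy is to \emph{bin} the predictions \cite{ZE01,KLM19}. Fewer bins mean more data per bin, but they also hide distinctions on which some users would have acted.

Feng, Qian and Tang \cite{FQT25} introduced a way to price this loss. Their \emph{informativeness gap} is the largest payoff advantage of one predictor over another across all normalized decision problems. It is a quantitative form of Blackwell's order \cite{B53}. Their experiments show that standard post-processing, including histogram binning, can open a sizeable gap, and they suggest designing the discretization with the gap in mind. Even with two outcomes, the choice of bins matters a great deal.

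\begin{example}
A calibrated rain forecast is rounded to the nearest multiple of $1/N$. A user with threshold $\theta$ chooses between the payoffs $y-\theta$ and $\theta-y$, where $y\in\{0,1\}$ indicates rain.
\begin{itemize}
\item If the forecasts are uniform on $[0,1]$, an $O(1/N)$ fraction of them are rounded across $\theta$, and each costs $O(1/N)$. Every such user loses $O(1/N^2)$.
\item If the forecast is $34\%$ every day and $N=10$, the user with $\theta=0.31$ loses $0.06$ every day. Losses of this kind have order $1/N$. A single well-placed bin would lose nothing.
\end{itemize}
\end{example}

So the bins must follow the data, which a deployed system sees one forecast at a time. They must also suit every user. With more than two outcomes this requirement becomes serious. A decision problem is then an arbitrary Lipschitz convex function on the simplex. Such functions are no longer mixtures of threshold problems, and each one calls for bins of its own shapes and orientations. We study the following questions:

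\begin{quote}
\emph{How many distinct values must be published so that no decision-maker loses much?\\
How much of this number is the price of not knowing the decision problem, and how much is the price of not knowing the future forecasts?}
\end{quote}

\subsection{Main Results}

Fix the number $K$ of outcomes. An online binning rule receives calibrated predictions $q_1,\dots,q_T$ and publishes $p_t$ on seeing $q_t$. We want both the gap $\Gap[q,p]$ and the number of distinct published values to be small.

\xhdr{Instance-optimal online binning}
For a single decision problem, consider the least number of values with which the stream $q$ can be binned in hindsight at average loss $\eps$. Let $\OPT(q,\eps)$ be the maximum of this number over decision problems. Every rule with gap $\eps$ uses at least $\OPT(q,\eps)$ values. Our main result is that this lower bound is nearly attained on every stream.

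\begin{informal}{Theorem~\ref{thm:online}}
There is a deterministic online rule that, on every stream $q$, has informativeness gap at most $\eps^{1-o(1)}$ and publishes $O(\OPT(q,\eps)\log^4(1/\eps))$ values.
\end{informal}

Neither overhead depends on $T$, and the stream may react to the published values. Thus the cost of serving all decision-makers online is governed by the cost of serving the hardest one offline. The worst-case trade-off follows.

\begin{informal}{Corollary~\ref{cor:rates} and Proposition~\ref{prop:tight}}
With $N$ values, the optimal worst-case gap is $N^{-2/(K-1)+o(1)}$, online or offline. A list fixed in advance cannot beat order $N^{-1/(K-1)}$. If the predictions lie on a smooth $r$-parameter family, the online rule attains $N^{-2/r+o(1)}$ without knowing the family or $r$.
\end{informal}

\xhdr{The price of binning online}
A subpolynomial overhead of the kind above is unavoidable, and it comes from not knowing the future.

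\begin{informal}{Proposition~\ref{prop:offline} and Theorem~\ref{thm:lower}}
Offline, the benchmark can be matched for all decision problems within polylogarithmic factors. For every $K\ge3$, an online rule must lose a factor $\exp(\Omega(\sqrt{\log(1/\eps)}))$ in the gap or in the number of values.
\end{informal}

\xhdr{A maximal inequality for convex functions}
By duality, an online rule faces a random decision problem about which it learns gradually. The posterior means form a martingale $\phi_t$ of convex functions, and the bins must be fine enough for all of them. Write $D_f$ for the Bregman divergence of $f$.

\begin{informal}{Theorem~\ref{thm:maximal}}
For a martingale $\phi_t$ of $1$-Lipschitz convex functions, with high probability there is a convex function $\psi$, $1$-Lipschitz on the unit ball, with $\max_tD_{\phi_t}\le\eps^{-o(1)}(D_\psi+\eps)$ on that ball.
\end{informal}

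In one variable, one can take the running maximum of $\phi_t''$ and integrate twice. In several variables, a matrix field that dominates the Hessians need not be a Hessian. We argue by induction on the number of variables on which a function locally depends. On a small ellipsoid, a convex function either has substantial Monge--Amp\`ere mass nearby or is nearly affine in some direction. In the first case, scalar martingale inequalities control the mass, and optimal transport turns its running maximum back into a convex function. In the second case we drop a variable. The scales are arranged so that the large loss in the first case does not compound.

\xhdr{Limitations}
Our constants depend on $K$. The rule comes from a minimax argument, and we do not claim that it is computationally efficient. We do not determine the exact size of the subpolynomial overhead.

\subsection{Related Work}

\xhdr{Informativeness and downstream decisions}
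We use the gap of \cite{FQT25}, with the same definition for $K$ outcomes. It generalizes U-calibration \cite{KLST23} and calibration decision loss \cite{HW24}. Forecasting for unknown agents with several outcomes is studied in \cite{RS24,RDK26,ROK26}. Those works learn from outcomes, and they handle the continuum of forecasts with fixed grids or uniform smoothing. We isolate the discretization step.

\xhdr{Quantization for one objective}
For a single known convex function in dimension $d$, the exponent $2/d$ goes back to Dudley \cite{D74}. Related results cover the quantization of priors \cite{VV08}, channel outputs under mutual information \cite{KT19}, and a fixed Bregman divergence \cite{BP26}. Quantization is connected to the convex order in \cite{JP20} and to Monge--Amp\`ere measures in \cite{BAB25}. Our benchmark is an offline, single-objective problem of this type. Simplicial partitions \cite{M92} are offline partitions that are good for all hyperplanes, which correspond to two-action problems.

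\xhdr{Online clustering and covering}
Online facility location and $k$-means \cite{M01,LSS16} open centers for one known cost. Exponential potentials handle many costs with an overhead logarithmic in their number \cite{AAFPW97}. Here that logarithm is the metric entropy of convex functions, of order $\eps^{-(K-1)/2}$ \cite{B76}, which is as large as the worst-case number of bins itself. We know of no earlier online guarantee for all decision problems and general $K$ that improves on a fixed grid. Our rounding step uses online set cover \cite{AAABN09}.

\xhdr{Maximal inequalities and induction on scales}
Coordinatewise maximal inequalities fail for general lattice norms \cite{GMT93}. Our lower bound compounds a constant gain over many levels, in the spirit of Qiu's iterated $L_p(L_q)$ spaces \cite{Q12}. The dichotomy in our upper bound is modeled on the broad--narrow method of Bourgain and Guth \cite{BG11}. The smoothing is the log-Laplace transform behind the entropic barrier \cite{BE15}.

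\section{Preliminaries}\label{sec:prelim}

Let $d=K-1$ and $\eps\in(0,1/4]$. We write $B_j$ for the closed unit ball of $\R^j$, $B=B_d$, and $|\cdot|$ for Euclidean norm, volume or cardinality. The positive constants $c,C$ may change from line to line. They depend only on $d$ and on parameters declared fixed. Likewise, $\Lambda$ denotes a quantity of the form $C\log^C(1/\eps)$.

\subsection{Decisions and Binning}

Identify the outcomes with $0,e_1,\dots,e_d$, and predictions with points of their convex hull $X\subset B$. An \emph{action} is an affine payoff function $a:\R^d\to\R$ with $|\nabla a|\le1$. For $K=2$ this is the normalization of \cite{FQT25}. A \emph{decision problem} is a nonempty compact set $\A$ of actions, with a choice of best response $a_p$ to each $p\in X$. Its value $\phi_\A=\max_{a\in\A}a$ is convex and $1$-Lipschitz. Acting on $p$ when the truth is $q$ costs
\[
D_\A(q,p)=\phi_\A(q)-a_p(q).
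\]

\begin{definition}[Informativeness gap, after \cite{FQT25}]
For $q,p\in X^T$, where the outcome of round $t$ has mean $q_t$,
\[
\Gap[q,p]=\sup_\A\frac1T\sum_{t=1}^TD_\A(q_t,p_t).
\]
\end{definition}

If the true means are $q'_t$ instead, the payoff advantage of $q$ over $p$ changes by at most $\frac2T\sum_t|q'_t-q_t|$. Our upper bounds apply to miscalibrated inputs with this term added.

An \emph{online rule} knows $T$ and $\eps$, and chooses $p_t$ as a function of $q_1,\dots,q_t$. An \emph{offline rule} sees all of $q$.

\begin{definition}[Single-problem benchmark]
\[
\OPT(q,\eps)=\max_\A\ \min\Big\{|S|:\ \emptyset\ne S\subset X,\ \sum_t\min_{p\in S}D_\A(q_t,p)\le\eps T\Big\}.
\]
\end{definition}

\subsection{Convex Functions}

For convex $f$ let $\delta_f(x;v)=f(x+v)+f(x-v)-2f(x)$. This is linear in $f$, and even and convex in $v$. For differentiable $f$ let $D_f(q,p)=f(q)-f(p)-\langle\nabla f(p),q-p\rangle$. Subtracting a supporting affine function, first at $p$ and then at $q$, gives
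\begin{equation}\label{eq:basic}
D_\A(q,p)\le\delta_{\phi_\A}(p;q-p)\le\delta_{\phi_\A}(q;2(p-q)).
\end{equation}

For an ellipsoid $E=c_E+AB$, let $\lambda E$ be its dilate about the center $c_E$. The \emph{coordinates of $E$} are the affine coordinates in which $E=B$. We measure how far $f$ is from affine near $E$ by
\[
\omega(f,E)=\frac1{|4E|}\int_{4E}f-f(c_E).
\]
This is linear in $f$, zero for affine $f$, and nonnegative if $f$ is convex on $4E$. The three lemmas of this subsection are proved in Appendix~\ref{apx:prelim}.

\begin{lemma}\label{lem:osc}
Let $f$ be convex and let $\ell$ be a supporting affine function at $c_E$. In the coordinates of $E$, the values and subgradients of $f-\ell$ on $3.5B$ have norm at most $C\omega(f,E)$.
\end{lemma}

A smooth convex $F:\R^d\to\R$ is \emph{self-concordant} if $|\partial_v^3F|\le2(\partial_v^2F)^{3/2}$ for all $v$. This property is preserved by sums and by multiplication by numbers at least $1$. If $\nabla^2F\succ0$, put $B_F(x)=\{v:v^\top\nabla^2F(x)v\le1\}$.

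\begin{fact}[{\cite[Section 4.1]{N04}}]\label{fact:sc}
Let $F$ be self-concordant with $\nabla^2F\succ0$. If $y\in x+\frac12B_F(x)$, then $\frac12B_F(x)\subset B_F(y)\subset2B_F(x)$. In particular, $F$ is within $C$ of an affine function on $x+\frac12B_F(x)$. Moreover, for every $\gamma>0$ there is $c_\gamma>0$, independent of $F$, such that $D_F(q,p)\le c_\gamma$ implies $p-q\in\gamma B_F(q)$.
\end{fact}

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $f:\R^d\to\R$ be convex with $|f(0)|\le1$, and with subgradients of norm at most $1$ on $2B$. For $0<h\le\frac12$ there is a self-concordant function $S_hf$ with $|\nabla S_hf|\le2/h$ and $\nabla^2S_hf\preceq4h^{-2}I$ on $\R^d$, and
\[
|hS_hf-f|\le Ch\log(1/h)\quad\text{on }2B.
\]
\end{lemma}

\begin{lemma}[Covering]\label{lem:cover}
Let $F$ be self-concordant with $\nabla^2F\succ0$, and let $U$ be compact. There is a finite $P\subset U$ such that, as $x$ ranges over $P$, the sets $x+\frac1{160}B_F(x)$ are disjoint, the sets $x+\frac1{32}B_F(x)$ cover $U$, and no point lies in more than $C$ of the sets $x+\frac12B_F(x)$.
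\end{lemma}

\section{A Maximal Inequality for Convex Functions}

In this section we work on a finite probability space with a finite filtration. Write $\E_t$ for conditional expectation at time $t$. For a nonnegative random variable $Z$, let $Z^*=\max_t\E_tZ$.

\begin{theorem}\label{thm:maximal}
Fix $\eta>0$ and $\kappa\ge1$. Let $\phi$ be a random $1$-Lipschitz convex function on $\R^d$, and let $\phi_t=\E_t\phi$. With probability at least $1-\eps$, there is a smooth convex function $\psi$, with $|\nabla\psi|\le1$ on $B$, such that
\[
\max_t\ \delta_{\phi_t}(q;\kappa(p-q))\le C\eps^{-\eta}\big(D_\psi(q,p)+\eps\big)\qquad\text{for all }p,q\in B.
\]
The constant $C$ depends only on $d,\eta,\kappa$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:maximal}}

There are four steps.
\begin{itemize}
\item Step 1 (Lemmas~\ref{lem:scalar} and~\ref{lem:mass}) dominates the running maximum of Monge--Amp\`ere mass by a convex function.
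\item Step 2 (Lemma~\ref{lem:dichotomy}) shows that a function with little mass locally loses a variable.
\item Step 3 (Lemma~\ref{lem:height}) combines these across scales to prove the theorem at one height $h$.
\item Step 4 (Lemma~\ref{lem:sum}) sums over heights.
\end{itemize}
Fix an integer $k\ge3$ and let $L=k^d$. In Steps 1--3 we are given $h\in[\eps,4^{-2L}]$, and we put
\[
R=h^{-1/(2L)}\ge4,\qquad h_a=R^{-2a},\qquad\zeta=R^{-C_0}.
\]
Here $C_0\ge2L$ is a large constant chosen in Step 3.

\xhdr{Step 1: Dominating Monge--Amp\`ere mass}
The first lemma is a tail form of Doob's inequality, proved by a standard stopping argument (cf.\ \cite{G73}).

\begin{lemma}\label{lem:scalar}
Let $n\ge2$, and let $Z_1,\dots,Z_n\ge0$ have sum $Z\le n$. With probability at least $1-1/n$,
\[
\sum_iZ_i^*\le C\log^2n\cdot(Z^*+1/n).
\]
\end{lemma}
\begin{proof}
Fix $y>0$ and $\theta=2^{-r}y$ with $r\ge0$ an integer, and put $m=2y/\theta$. Let $\sigma$ be the first time at which $\E_tZ>y$. Say that $i$ is \emph{hit} at the first $t<\sigma$ with $\E_tZ_i\ge\theta$.

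Given the history at any time $s<\sigma$, Doob's inequality bounds the expected number of hits at times $t\ge s$ by $\sum_i\E_sZ_i/\theta\le m/2$. Apply this at the first time the number of hits exceeds $lm$. By Markov's inequality, the number goes on to exceed $(l+1)m$ with conditional probability at most $1/2$. Likewise, it exceeds $m$ with probability at most $1/2$. So there are more than $lm$ hits with probability at most $2^{-l}$.

Take $l=\lceil C\log n\rceil$ and a union bound over $y=2^i/n\in[1/n,2n]$ and $0\le r\le\lceil\log_2n\rceil$. On the resulting event, choose the least such $y$ with $y\ge Z^*$. Then $\sigma$ never occurs and $y\le2Z^*+1/n$. Hence
\[
\sum_iZ_i^*\le y+\sum_\theta2\theta\cdot\frac{2ly}\theta\le Cy\log^2n.\qedhere
\]
\end{proof}

For $0\le j\le d$, fix a $\zeta$-net $\Pi_j$, in operator norm, of the $j\times d$ matrices with orthonormal rows. We take $|\Pi_j|\le\zeta^{-C}$ and $I\in\Pi_d$.

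\begin{definition}[Cylinders]
A \emph{$j$-cylinder on an ellipsoid $E$} is a function given in the coordinates of $E$ as $f(x)=w\,g(\pi x)$. Here $w\ge0$ is its \emph{weight}, $\pi\in\Pi_j$, and $g:\R^j\to\R$ is convex and $1$-Lipschitz. For $j\ge1$ and an ellipsoid $E'$, written in the same coordinates, let
\[
\MA(f,E')=w\,\big(|\pi E'|\cdot|\partial g(\pi(3E'))|\big)^{1/j}.
\]
\end{definition}

A $0$-cylinder is constant. The quantity $\MA$ is unchanged by an invertible affine change of variable in $\R^j$, and by adding an affine function to $g$. We use two standard facts.
\begin{itemize}
\item The set function $Q\mapsto|\partial g(Q)|$ is a Borel measure \cite[Section 1.1]{G01}. Its total mass is at most $|B_j|$.
\item For distinct $z_1,z_2,\ldots,z_m\in\R^j$ and a probability vector $(\nu_i)$, there is a $1$-Lipschitz convex $g$ with $|\partial g(z_i)|\ge\nu_i|B_j|$. Indeed, by \cite{AHA98} there are numbers $b_i$ such that the $i$th affine piece of $u(y)=\max_i(\langle y,z_i\rangle-b_i)$ occupies volume $\nu_i|B_j|$ in $B_j$. Take $g(x)=\max_{y\in B_j}(\langle x,y\rangle-u(y))$.
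\end{itemize}

\begin{lemma}\label{lem:mass}
Fix $b>0$. Let $f$ be a random $j$-cylinder on a deterministic ellipsoid $E$, with $j\ge1$ and weight $w\le C$. With probability at least $1-\eps^b$, there is a convex function $\psi$ with the following properties. In the coordinates of $E$, it is $1$-Lipschitz and $\psi(0)=0$. For every ellipsoid $E'\subset3E$ that contains a translate of $2\zeta E$,
\[
\MA(f,E')^*\le\Lambda\,(w^*+\eps)\,\omega(\psi,E').
\]
\end{lemma}
\begin{proof}
Work in the coordinates of $E$, and write $f=w\,g\circ\pi_f$. Tile $\R^j$ by half-open cubes $Q$ of diameter $\zeta$, with centers $z_Q$, and keep those that meet $9B_j$. For $\pi\in\Pi_j$ put
\[
\alpha_\pi=\big(w\mathbf 1[\pi_f=\pi]\big)^*,\qquad
\beta_{\pi,Q}=\big(w\mathbf 1[\pi_f=\pi]\,|\partial g(Q)|\big)^*,\qquad
\beta_\pi=\sum_Q\beta_{\pi,Q}.
\]
There are at most $\eps^{-C}$ variables here, and their sum is at most $Cw$. Pad them with zeros and apply Lemma~\ref{lem:scalar}. With the required probability,
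\[
\sum_\pi(\alpha_\pi+\beta_\pi)\le\Lambda(w^*+\eps).
\]
Choose a $1$-Lipschitz convex $g_\pi$ with $g_\pi(0)=0$ and $\beta_\pi|\partial g_\pi(z_Q)|\ge|B_j|\beta_{\pi,Q}$ for all $Q$. A cube that meets $\pi(3E')$ has its center in $\pi(3.5E')$. So the conditional H\"older inequality gives
\begin{align*}
\E_t\MA(f,E')
&\le\sum_\pi\alpha_\pi^{1-1/j}\Big(|\pi E'|\sum_{Q\cap\pi(3E')\ne\emptyset}\beta_{\pi,Q}\Big)^{1/j}\\
&\le C\sum_\pi(\alpha_\pi+\beta_\pi)\big(|\pi E'|\cdot|\partial g_\pi(\pi(3.5E'))|\big)^{1/j}\\
&\le C\sum_\pi(\alpha_\pi+\beta_\pi)\,\omega(g_\pi\circ\pi,E').
\end{align*}
For the last step, change coordinates so that $E'=B$ and $\pi E'=B_j$. By Lemma~\ref{lem:osc}, the subgradients in question lie in a ball of radius $C\omega(g_\pi\circ\pi,E')$.

Let $\psi$ be the average of the functions $g_\pi\circ\pi$ with weights proportional to $\alpha_\pi+\beta_\pi$, or $\psi=0$ if all weights vanish. The claim follows because $\omega$ is linear.
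\end{proof}

\xhdr{Step 2: Losing a variable}

\begin{lemma}\label{lem:dichotomy}
Let $f$ be a $j$-cylinder on some ellipsoid, with $j\ge1$. Let $E$ be any ellipsoid and let $1\le\lambda\le1/\zeta$. There is a $(j-1)$-cylinder $f'$ on $E$, of weight at most $C\omega(f,E)$, such that
\[
\omega(f,E^-)\le\omega(f',E^-)+C\lambda^{-1}\omega(f,E)+C\,\MA(f,E^+)
\]
for all ellipsoids $E^-,E^+$ with $4E^-\subset3E$ and $\lambda E\subset3E^+$.
\end{lemma}
\begin{proof}
Put $\omega_0=\omega(f,E)$ and use the coordinates of $E$. Subtract an affine function and change variables in $\R^j$, so that $f=g\circ\pi$, where $\pi$ has orthonormal rows and $g\ge0=g(0)$. By Lemma~\ref{lem:osc}, the values and subgradients of $g$ on $3B_j$ have norm at most $C\omega_0$. Let $\rho=\lambda/(d+2)$.

\emph{Case 1: $g(\rho u)+g(-\rho u)\le\omega_0$ for some unit vector $u$.}
For $x\in3B_j$ and $y\in\partial g(x)$,
\[
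\langle y,\pm\rho u-x\rangle\le g(\pm\rho u)-g(x)\le\omega_0.
\]
So $|\langle y,u\rangle|\le C\omega_0/\lambda$. If $P$ is the projection onto $u^\perp\cong\R^{j-1}$, it follows that $|g-g\circ P|\le C\omega_0/\lambda$ on $3B_j$. Extend $g$ from $u^\perp\cap3B_j$ to a $C\omega_0$-Lipschitz convex function $g'$ on $u^\perp$. Let $\pi'\in\Pi_{j-1}$ be within $\zeta$ of $P\pi$, and set $f'=g'\circ\pi'$. Then $|f-f'|\le C\omega_0/\lambda$ on $3E$, which gives the claim.

\emph{Case 2: otherwise.}
By convexity, $g(v)+g(-v)>\omega_0$ whenever $|v|\ge\rho$. Suppose $0=\sum_i\theta_ix_i$ is a convex combination of at most $j+2$ points of norm $\lambda$, with $\theta_1$ the largest coefficient. Put $v=\theta_1x_1$, so that $|v|\ge\rho$. Since $g(0)=0$,
\[
\sum_i\theta_ig(x_i)\ge g(v)+g(-v)>\omega_0.
\]
By Carath\'eodory's theorem, $(0,\omega_0)$ lies below the convex hull of the graph of $g$ over the sphere $|x|=\lambda$. Separation gives $y_0$ with $g(x)\ge\omega_0+\langle y_0,x\rangle$ on that sphere.

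If $|y-y_0|<\omega_0/\lambda$, then $g-\langle y,\cdot\rangle$ is positive on the sphere and zero at the origin. It has an interior minimum, so $y\in\partial g(\lambda B_j)$. Since $\pi(3E^+)\supset\lambda B_j$, we get $\MA(f,E^+)\ge c\omega_0$. Also $\omega(f,E^-)\le C\omega_0$, so $f'=0$ works.
\end{proof}

\xhdr{Step 3: One height}

\begin{lemma}\label{lem:height}
With probability at least $1-\eps^2$, there is a smooth convex $F$, with $|\nabla F|\le C/h$ on $B$, such that for all $p,q\in B$,
\[
D_F(q,p)\le c\quad\Longrightarrow\quad\delta_\phi(q;\kappa(p-q))^*\le\Lambda h^{1-3d/k}.
\]
\end{lemma}
\begin{proof}
\emph{(a) A deterministic family of chains.}
A \emph{cell} is an ellipsoid $c+AB$, where the entries of $c$ and $A$ lie in $\zeta\mathbb Z\cap[-2,2]$ and the singular values of $A$ lie in $[2\zeta,1]$. A \emph{chain of level $a\le L$} is a sequence of cells $(E_0,\dots,E_a)$ in which $E_{i+1}$ meets $E_i$ and
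\[
E_{i+1}-c_{E_{i+1}}\subset R^{-1}(E_i-c_{E_i}).
\]
There are at most $\eps^{-C}$ chains. Summing a geometric series shows that all later centers of a chain lie in $2E_i$. Thus
\begin{equation}\label{eq:nest}
4E_{i+s}\subset R^sE_{i+s}\subset3E_i\qquad(s\ge1).
\end{equation}

For each chain $u$ of level $a<L$ and each $j$ with $k^j\mid a$, $0\le j\le d$, we define a random $j$-cylinder $f_{u,j}$ on $E_a$, by downward induction on $j$. If $j=d$, then $a=0$, and we take $f_{u,d}=\phi$ with weight $1$. If $j<d$, let $u'$ be the prefix of $u$ of level $k^{j+1}\lfloor a/k^{j+1}\rfloor$. Obtain $f_{u,j}$ by applying Lemma~\ref{lem:dichotomy} to $f_{u',j+1}$, with $E=E_a$ and $\lambda=R^{2k^j}$. The weights satisfy
\begin{equation}\label{eq:weights}
w_{u,j}\le C\omega(f_{u',j+1},E_a)\le Cw_{u',j+1}\le C.
\end{equation}
Put $W_{u,j}=w_{u,j}^*+h_a$. Apply Lemma~\ref{lem:mass} and a union bound. With probability at least $1-\eps^2$, every pair $(u,j)$ with $j\ge1$ has a function $\psi_{u,j}$ as in that lemma, with
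\begin{equation}\label{eq:mass}
\MA(f_{u,j},E')^*\le\Lambda W_{u,j}\,\omega(\psi_{u,j},E')\qquad\text{for all cells }E'\subset3E_a.
\end{equation}
Fix a sample point in this event. The rest of the proof is deterministic.

\medskip\noindent\emph{(b) Selecting cells.}
We construct self-concordant functions $F_0,\dots,F_L$ of the form
\[
F_0=\tfrac12|x|^2,\qquad F_{a+1}=256R^2F_a+S_{h_{a+1}}(\Psi_a/C),
\]
where $\Psi_a/C$ will satisfy the hypotheses of Lemma~\ref{lem:smooth}. For any such choices, $|F_a|\le C/h_a$ and $|\nabla F_a|\le C/h_a$ on $3B$. Also $I\preceq\nabla^2F_a\preceq R^{C_1}I$, where $C_1$ depends only on $L$.

Given $F_a$, apply Lemma~\ref{lem:cover} with $U=B$. For each $x\in P$, round the ellipsoid $x+\frac1{16}B_{F_a}(x)$ to a cell $E$. If $C_0$ is large enough in terms of $C_1$ and $d$, then
\[
x+\tfrac1{32}B_{F_a}(x)\subset E,\qquad4E\subset x+\tfrac12B_{F_a}(x)\subset2B.
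\]
These are the \emph{selected cells of level $a$}. They cover $B$, and their $4$-fold dilates have bounded overlap. By Fact~\ref{fact:sc},
\begin{equation}\label{eq:shape}
\tfrac1{64}B_{F_a}(y)\subset E-c_E\subset\tfrac14B_{F_a}(y)\qquad\text{for }y\in4E.
\end{equation}
Call a chain \emph{selected} if each $E_i$ is a selected cell of level $i$. By \eqref{eq:nest} and bounded overlap, any point lies in $4E_a$ for at most $C$ selected chains of level $a$.

For a selected chain $u$ of level $a<L$, let $\chi_u$ be a smooth $[0,1]$-valued cutoff that equals $1$ on $3E_a$ and is supported in $4E_a$. We use one fixed cutoff in the coordinates of $E_a$. In these coordinates, in the sense of distributions,
\[
\nabla^2(\chi_u\psi_{u,j})\succeq\chi_u\nabla^2\psi_{u,j}-C\mathbf 1_{4E_a}I,
\]
while $\nabla^2F_a\succeq cI$ on $4E_a$ by \eqref{eq:shape}. Therefore, for a large enough constant $C$, the function
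\[
G_a=CF_a+\sum_u\sum_j\chi_u\psi_{u,j}
\]
is convex, and each $G_a-\psi_{u,j}$ is convex on the corresponding $3E_a$. The sums run over the selected chains of level $a$ and the $j\ge1$ for which $\psi_{u,j}$ is defined. Set $\Psi_a=\sum_{i\le a}h_iG_i$. This is convex and bounded by $C$ on $3B$, so its subgradients are bounded by $C$ on $2B$. This completes the recursive construction.

Let $(E_0,\dots,E_L)$ be a selected chain, $u$ its prefix of level $a$, and $b>a$. By Lemma~\ref{lem:smooth} and Fact~\ref{fact:sc},
\[
h_a\,\omega(\psi_{u,j},E_b)\le\omega(\Psi_{b-1},E_b)\le\Lambda h_b+Ch_b\,\omega(F_b,E_b)\le\Lambda h_b.
\]
Together with \eqref{eq:mass}, this gives
\begin{equation}\label{eq:decay}
\MA(f_{u,j},E_b)^*\le\Lambda W_{u,j}R^{-2(b-a)}.
\end{equation}

\medskip\noindent\emph{(c) Induction on the number of variables.}
Keep this selected chain. We claim that, for each prefix $u$ of level $a<L$ with $k^j\mid a$,
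\begin{equation}\label{eq:rank}
\omega(f_{u,j},E_{a+k^j})^*\le\Lambda W_{u,j}\,R^{-2k^j+6jk^{j-1}}.
\end{equation}
For $j=0$ the left side vanishes. For $j\ge1$ put
\[
n=k^{j-1},\qquad W=W_{u,j},\qquad\theta=R^{6(j-1)n/k}\ge1,\qquad Z_i=\omega(f_{u,j},E_{a+in})^*.
\]
For $3\le i<k$, let $v$ be the prefix of level $a+in$. The cylinder $f_{v,j-1}$ was obtained from $f_{u,j}$ with $E=E_{a+in}$ and $\lambda=R^{2n}$. By \eqref{eq:nest}, we may take $E^-=E_{a+(i+1)n}$ and $E^+=E_{a+(i-2)n}$ in Lemma~\ref{lem:dichotomy}. That lemma holds at every sample point for every fixed chain, so we may apply $(\cdot)^*$ to it. The induction hypothesis and \eqref{eq:decay} give
\[
Z_{i+1}\le\Lambda\theta R^{-2n}W_{v,j-1}+CR^{-2n}Z_i+\Lambda WR^{-2(i-2)n}.
\]
By \eqref{eq:weights} and $W\ge h_a$, we have $W_{v,j-1}\le CZ_i+WR^{-2in}$. So the numbers $z_i=Z_iR^{2in-6n}/W$ satisfy
\[
z_{i+1}\le\Lambda\theta(z_i+1).
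\]
The Lipschitz bound on $f_{u,j}$ gives $z_3=Z_3/W\le C$. Since $k$ is constant, $z_k\le\Lambda\theta^k=\Lambda R^{6(j-1)n}$. This is \eqref{eq:rank}.

\medskip\noindent\emph{(d) Conclusion.}
For $j=d$, \eqref{eq:rank} reads $\omega(\phi,E_L)^*\le\Lambda h^{1-3d/k}$. Take $F=F_L$. Given $q\in B$, choose at each level a selected cell containing $q$. These cells form a chain, by \eqref{eq:shape} and the inclusion $B_{F_{a+1}}(q)\subset\frac1{16R}B_{F_a}(q)$.

If $D_F(q,p)\le c$, then $\kappa(p-q)\in\frac1{64}B_F(q)$ by Fact~\ref{fact:sc}. So $q\pm\kappa(p-q)\in2E_L$. By Lemma~\ref{lem:osc}, every convex $f$ then satisfies $\delta_f(q;\kappa(p-q))\le C\omega(f,E_L)$. Apply this to each $\phi_t$.
\end{proof}

\xhdr{Step 4: Summing over heights}

\begin{lemma}\label{lem:sum}
Fix $c_0>0$. Let $\Phi$ be a family of $1$-Lipschitz convex functions, and let $M\ge1$. Suppose that for each power of two $h\in[\eps,c_0]$ there is a smooth convex $F_h$, with $|\nabla F_h|\le C/h$ on $B$, such that $D_{F_h}(q,p)\le c$ implies $\delta_f(q;\kappa(p-q))\le Mh$ for all $f\in\Phi$ and $p,q\in B$. Then there is a smooth convex $\psi$, with $|\nabla\psi|\le1$ on $B$, such that
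\[
\delta_f(q;\kappa(p-q))\le CM\log(1/\eps)\,\big(D_\psi(q,p)+\eps\big)\qquad(f\in\Phi,\ p,q\in B).
\]
\end{lemma}
\begin{proof}
Let $\psi=(C\log(1/\eps))^{-1}\sum_hhF_h$. Given $p,q$, let $h$ be the least power of two that is at least $\eps+C'\log(1/\eps)D_\psi(q,p)$, for a large constant $C'$. If $h\le c_0$, then $D_{F_h}(q,p)\le c$ and the hypothesis applies. Otherwise, use $\delta_f(q;\kappa(p-q))\le4\kappa\le Ch$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maximal}]
Choose $k$ with $3d/k\le\eta/2$. Apply Lemma~\ref{lem:height} at every power of two in $[\eps,4^{-2L}]$. The total failure probability is at most $\eps$. Now apply Lemma~\ref{lem:sum} with $\Phi=\{\phi_t\}$ and $M=\Lambda\eps^{-\eta/2}$.
\end{proof}

\section{The Informativeness of Binned Predictors}

We now turn the maximal inequality into an online rule.

\begin{theorem}\label{thm:online}
Fix $K\ge2$ and $\eta>0$. For all $\eps\in(0,1/4]$ and all $T$, there is a deterministic online rule such that, on every stream $q\in X^T$,
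\[
\Gap[q,p]\le C\eps^{1-\eta}
\qquad\text{and}\qquad
|\{p_1,\dots,p_T\}|\le C\log^4(1/\eps)\cdot\OPT(q,\eps).
\]
The constant $C$ depends only on $K$ and $\eta$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:online}}

We first construct a fractional rule (Lemma~\ref{lem:fractional}). We then replace each fractional choice by a simple set of acceptable values (Lemma~\ref{lem:round}). Finally, we hit these sets online.

Let $G\subset X$ be an $\eps$-net with $2\le|G|\le C\eps^{-d}$, and let $\tilde q$ denote a fixed nearest point of $G$ to $q$. Put $\kappa=4d$. We apply the definition of $\OPT$ also to sequences shorter than $T$, keeping the budget $\eps T$. For $n\ge1$, let $\mathcal Q_n$ be the set of roundings $\tilde q$ of sequences $q$ of length at most $T$ with $\OPT(q,\eps)\le n$. This set is finite and closed under prefixes.

\begin{lemma}\label{lem:fractional}
There are distributions $x_t$ on $G$, depending only on $\tilde q_1,\dots,\tilde q_t$, such that for every $\tilde q\in\mathcal Q_n$ and every $1$-Lipschitz convex $\phi$,
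\[
\frac1{\eps^{1-\eta}T}\sum_t\sum_{p\in G}x_t(p)\,\delta_\phi(\tilde q_t;\kappa(p-\tilde q_t))
+\frac1{n\log|G|}\sum_{p\in G}\max_tx_t(p)\le C.
\]
\end{lemma}
\begin{proof}
The rules $x$ form a compact convex set, on which the left side is continuous and convex. By the minimax theorem \cite{F53}, it suffices to find, for each finitely supported distribution of pairs $(\tilde q,\phi)$, a rule that achieves the bound in expectation.

Let the filtration reveal $\tilde q$ one entry at a time, with blanks after its end. Apply Theorem~\ref{thm:maximal}. When it succeeds, the tangent planes of $\psi$ at points of $X$ form a decision problem whose loss is $D_\psi$. Take a sequence $q$ that rounds to $\tilde q$ and has $\OPT(q,\eps)\le n$. Some assignment of its entries to at most $n$ values has total $D_\psi$-loss at most $\eps T$. Round these values to $G$. Second differences of $1$-Lipschitz functions are Lipschitz in both arguments. So we obtain a set $S\subset G$ with $|S|\le n$, and points $\hat p_t\in S$, with
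\[
\sum_t\delta_{\phi_t}(\tilde q_t;\kappa(\hat p_t-\tilde q_t))\le C\eps^{1-\eta}T.
\]
When the theorem fails, let $S$ be any singleton. This adds at most $C\eps T$ to the expectation of the sum.

Let $x_t$ be the conditional law of $\hat p_t$ at time $t$. Since $x_t$, $\tilde q_t$ and $\phi_t$ are known at time $t$,
\[
\E_t\sum_px_t(p)\,\delta_\phi(\tilde q_t;\kappa(p-\tilde q_t))=\E_t\,\delta_{\phi_t}(\tilde q_t;\kappa(\hat p_t-\tilde q_t)).
\]
This bounds the first term. For the second, $x_t(p)\le\E_t\mathbf 1[p\in S]$. Integrating Doob's inequality over thresholds in $[1/|G|,1]$ gives
\[
\E\max_tx_t(p)\le1/|G|+\Pr[p\in S]\log|G|.
\]
The sum over $p$ is at most $1+n\log|G|$.
\end{proof}

Let $\mathcal H$ be the family of nonempty subsets of $G$ cut out by at most $2^d+2d$ closed halfspaces. Then $|\mathcal H|\le|G|^C$.

\begin{lemma}\label{lem:round}
For $q\in G$ and a distribution $x$ on $G$, there is $H\in\mathcal H$ with $x(H)\ge\frac12$ such that, for every $p\in H$ and every convex $\phi$,
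\[
\delta_\phi(q;2(p-q))\le\E_{p'\sim x}\,\delta_\phi(q;\kappa(p'-q)).
\]
\end{lemma}
\begin{proof}
Let $Z=\{\E_{p'\sim x}[s(p')(p'-q)]:s\in[-1,1]^G\}$. Since $\delta_\phi(q;\cdot)$ is even and convex, $\delta_\phi(q;\kappa z)$ is at most the right side above for every $z\in Z$.

If $Z=\{0\}$, take $H=\{q\}$. Otherwise, choose a basis $z_1,\dots,z_r\in Z$ of the span of $Z$ with the largest determinant in absolute value. By Cramer's rule, the dual functionals satisfy $|f_i|\le1$ on $Z$. Equivalently, $\E_{p'\sim x}|f_i(p'-q)|\le1$. Let
\[
H=G\cap\big(q+2d\,\mathrm{conv}\{\pm z_1,\dots,\pm z_r\}\big).
\]
Markov's inequality for $\sum_i|f_i(p'-q)|$ gives $x(H)\ge\frac12$. For $p\in H$ we have $2(p-q)\in\kappa Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
We use two covering results for the known set system $(G,\mathcal H)$.
\begin{itemize}
\item The smallest hitting set of any subfamily is at most $1+\ln|\mathcal H|$ times its smallest fractional hitting set \cite{L75}.
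\item When members of $\mathcal H$ arrive online, a deterministic algorithm maintains a growing hitting set within a factor $O(\log|G|\log|\mathcal H|)$ of the smallest one \cite{AAABN09}.
\end{itemize}

First suppose we know that $\OPT(q,\eps)\le n$. In round $t$, apply Lemma~\ref{lem:round} to $(\tilde q_t,x_t)$ to get $H_t$. Give $H_t$ to the online hitting set algorithm, and publish any point $p_t\in H_t$ of its current set. By \eqref{eq:basic} and Lemmas~\ref{lem:fractional} and~\ref{lem:round}, every decision problem satisfies
\[
\sum_tD_\A(q_t,p_t)\le C\eps T+\sum_t\delta_{\phi_\A}(\tilde q_t;2(p_t-\tilde q_t))\le C\eps^{1-\eta}T.
\]
The weights $2\max_tx_t(p)$ form a fractional hitting set of mass at most $Cn\log|G|$. So at most $Cn\log^4(1/\eps)$ values are published.

To remove the knowledge of $n$, note that the benchmark of a prefix is nondecreasing in its length and is at most $C\eps^{-d}$. In each round, use the output of the rule for the least power of two $n$ that is at least the current benchmark, simulated on the whole prefix. The numbers of values form a geometric series. Losses are nonnegative and there are $O(\log(1/\eps))$ phases, so the bound on the gap grows by a logarithmic factor. Starting with $\eta/2$ in place of $\eta$ absorbs this factor.
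\end{proof}

\subsection{Optimal Rates}

By Theorem~\ref{thm:online}, any offline bound for a single decision problem becomes an online bound for all of them.

\begin{corollary}\label{cor:rates}
The rule of Theorem~\ref{thm:online} publishes at most $C\eps^{-(K-1)/2}\log^4(1/\eps)$ values. Hence, for every $\eta>0$, some online rule attains gap $O(N^{-2/(K-1)+\eta})$ with at most $N$ values.

If all $q_t$ lie in the image of a $C^2$ map $\gamma:\Theta\to X$, where $\Theta\subset\R^r$ is compact and convex, the same rule publishes at most $C_\gamma\eps^{-r/2}\log^4(1/\eps)$ values.
\end{corollary}
\begin{proof}
The first claim is the case in which $\gamma$ is the identity on $X$. We follow Dudley's argument \cite{D74}. Fix $\A$, and put $u(\theta)=\gamma'(\theta)^\top\nabla a_{\gamma(\theta)}$. For $q=\gamma(\theta)$ and $p=\gamma(\theta')$, Taylor's theorem gives a constant $M$, depending only on $\gamma$, with
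\[
D_\A(q,p)\le\langle\nabla a_q-\nabla a_p,q-p\rangle\le\langle u(\theta)-u(\theta'),\theta-\theta'\rangle+M|\theta-\theta'|^2.
\]
Let $z(\theta)=u(\theta)+(M+1)\theta$. The right side equals
\[
\langle z(\theta)-z(\theta'),\theta-\theta'\rangle-|\theta-\theta'|^2\le\tfrac14|z(\theta)-z(\theta')|^2.
\]
The set $z(\Theta)\subset\R^r$ is bounded uniformly in $\A$. A $\sqrt\eps$-net of it shows that $\OPT(q,\eps)\le C_\gamma\eps^{-r/2}$.
\end{proof}

The matching lower bounds are elementary.

\begin{proposition}\label{prop:tight}
For each $N$, there is a stream on which every binning with $N$ values has gap at least $cN^{-2/(K-1)}$. If the $N$ values are fixed before the stream is chosen, some stream forces gap at least $cN^{-1/(K-1)}$.
\end{proposition}
\begin{proof}
Any $N$ balls of radius $r=cN^{-1/d}$ cover at most half of the points of a sufficiently fine uniform grid in $X$. For the first claim, let the stream list this grid, and use the tangent planes of $|x|^2/2$. For the second, let the stream repeat a point $q$ at distance at least $r$ from all $N$ values. Use the zero action and the actions $\langle u,x-q\rangle-r/2$ with $|u|=1$. Each round loses $r/2$.
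\end{proof}

\section{The Price of Binning Online}

If the stream is known, serving all decision problems costs only logarithmic factors.

\begin{proposition}\label{prop:offline}
Every stream $q$ has an offline binning with gap at most $C\eps\log^2(1/\eps)$ and at most $C\log(1/\eps)\cdot\OPT(q,\eps)$ values.
\end{proposition}
\begin{proof}
Let $f$ be a deterministic $1$-Lipschitz convex function with $f(0)=0$. By Lemma~\ref{lem:smooth} and Fact~\ref{fact:sc}, the functions $F_h=S_hf+|x|^2/2$ satisfy the hypothesis of Lemma~\ref{lem:sum} for $\Phi=\{f\}$, with $M=C\log(1/\eps)$.

Repeat the minimax argument of Lemma~\ref{lem:fractional} with the stream fixed and $n=\OPT(q,\eps)$. Against a distribution of $\phi$, apply the above to $f=\E\phi-\E\phi(0)$. The resulting set $S$ and points $\hat p_t$ are deterministic. So there is a fractional rule with total loss at most $C\eps T\log^2(1/\eps)$ and with $\sum_p\max_tx_t(p)\le Cn$. Apply Lemma~\ref{lem:round}, and take a smallest hitting set of the sets $H_t$.
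\end{proof}

No such guarantee is possible online.

\begin{theorem}\label{thm:lower}
Let $K\ge3$. There are arbitrarily small $\eps$, and for each of them a number $N_0$ and a distribution over streams of a fixed length, with the following properties. Every stream in the support has $\OPT(q,\eps)\le N_0$. With $\alpha=\exp(c\sqrt{\log(1/\eps)})$, every randomized online rule that publishes at most $\alpha N_0$ values has expected gap at least $\alpha\eps$.
\end{theorem}

The proof uses a decision problem with two creases, one nearly horizontal and one nearly vertical. The stream visits many places where the creases might cross, before it reveals that they do not.

\begin{proof}
The streams lie in the plane of the first two coordinates $(x,y)$. Let $L$ be a large multiple of $3$, and put $\ell_a=2^{-La}$ and $\ell=\ell_L/2$. For a binary string $s$ of length at most $L$, let
\[
c_s=\tfrac14+\sum_{i=1}^{|s|}(2s_i-1)\ell_i.
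\]
Pairs $(s,s')$ of strings of equal length form a $4$-ary tree of depth $L$. Give each internal node an independent uniform bit $b(s,s')$. To each leaf attach the square with center $(c_s,c_{s'})$ and side $2\ell$. These squares are disjoint and lie in $X$.

\xhdr{Step 1: A random decision problem}
Define $\sigma(\emptyset)=\emptyset$, and let $\sigma(s0)=\sigma(s1)$ be $\sigma(s)$ followed by $b(s,\sigma(s))$. Let $\chi$ be smooth, equal to $1$ on $[-\frac12,\frac12]$, and supported in $(-1,1)$. Put
\[
u(x)=\tfrac14+\sum_{a<L}\ \sum_{|s|=a}\big(2b(s,\sigma(s))-1\big)\,\ell_{a+1}\,\chi\Big(\frac{x-c_s}{\ell_a}\Big).
\]
The centers at level $a$ are at least $2\ell_a$ apart. If $|s|=L$ and $|x-c_s|\le\ell$, then for each $a<L$ the point $x$ is within $2\ell_{a+1}$ of the center of the length-$a$ prefix of $s$. So $u(x)=c_{\sigma(s)}$ for such $x$. Moreover,
\[
\int|u''|\le C\sum_{a<L}2^a2^{-L}\le C.
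\]
Define $\tau(s')$ and $v(y)$ in the same way with the coordinates exchanged, using the bits $b(\tau(s'),s')$.

Choose $U,V$ with $U''=|u''|$, $V''=|v''|$ and $U'(0)=V'(0)=0$. Let $H(z)=\frac1{2\ell}\int_{-\ell}^\ell|z-\xi|\,d\xi$, and set
\[
\phi(x,y)=c\big(H(y-u(x))+U(x)+H(x-v(y))+V(y)\big).
\]
Each function $|y-u(x)-\xi|+U(x)$ is a maximum of two convex functions, and likewise with the coordinates exchanged. So $\phi$ is convex. It is also differentiable, and $1$-Lipschitz for small $c$. Its tangent planes form our decision problem.

Note that $H''=1/\ell$ on $(-\ell,\ell)$. On the square of a leaf $(s,s')$, the term $H(y-u(x))$ is therefore a quadratic in $y$ with curvature $1/\ell$ if $s'=\sigma(s)$. The same holds for $H(x-v(y))$ in $x$ if $s=\tau(s')$.

\xhdr{Step 2: The stream}
Traverse the tree depth first. At a node $(s,s')$, first explore the \emph{off-diagonal} children $(s0,s'1)$ and $(s1,s'0)$. Then reveal $b=b(s,s')$ and explore $(sb,s'b)$. Call a leaf \emph{active} if it is reached by exactly $L/3$ off-diagonal steps. There are
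\[
m=\binom L{L/3}2^{L/3}\ge6^{L/3}
\]
active leaves, and $m\le3^L$. At each of them, the stream lists a very fine uniform grid in the concentric square of side $\ell$.

At an active leaf, the bits of exactly $L/3$ ancestors are unrevealed, and the revealed ones agree with both strings. So each of the events $s'=\sigma(s)$ and $s=\tau(s')$ has conditional probability $w=2^{-L/3}$. Hence the conditional mean $\phi_t$, given the revealed bits, is $(cw/\ell)$-strongly convex on the current leaf's square.

\xhdr{Step 3: The loss of an online rule}
Suppose the rule publishes at most $N\ge m$ values. Let $r=\frac15\ell\sqrt{m/N}$, and take the grid spacing to be at most $r$. Then any $N$ discs of radius $r$ contain at most half of the stream. So in at least half of the rounds, the projection of $p_t$ to the plane is at distance at least $r$ from $q_t$. In these rounds $D_{\phi_t}(q_t,p_t)\ge cwr^2/\ell$. The pair $(q_t,p_t)$ is determined by the revealed bits and the rule's own coins. Therefore
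\begin{equation}\label{eq:onlineloss}
\E\,\Gap[q,p]\ge\frac1T\sum_t\E D_\phi(q_t,p_t)=\frac1T\sum_t\E D_{\phi_t}(q_t,p_t)\ge\frac{cw\ell m}N.
\end{equation}

\xhdr{Step 4: The benchmark}
Fix a stream and any problem $\A$. Let $f$ be the restriction of $\phi_\A-\phi_\A(0)$ to the plane. Put $h=\ell^2$ and $F(z)=S_hf(z)+|z|^2/(2h)$. Apply Lemma~\ref{lem:cover} to the union of the active squares. By \eqref{eq:basic}, Fact~\ref{fact:sc} and Lemma~\ref{lem:smooth}, the resulting set $P$ serves every point of the stream with loss at most
\[
\eps:=Ch\log(1/h).
\]
The disjoint ellipses $z+\frac1{160}B_F(z)$, for $z\in P$, have radius at most $\ell$. So they lie in a set $Y\subset2B_2$ of area at most $Cm\ell^2$. The integral of $\sqrt{\det\nabla^2F}$ over each of them is at least $c$. The map $\nabla F$ is injective and is bounded by $C/h$ on $2B_2$. By Cauchy--Schwarz,
\[
|P|\le C|Y|^{1/2}\Big(\int_{2B_2}\det\nabla^2F\Big)^{1/2}\le\frac{C\sqrt m}\ell=:N_0.
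\]

Finally, take $N=1.02^LN_0\ge m$ in \eqref{eq:onlineloss}. Since $w\sqrt m\ge(3/2)^{L/6}\ge1.069^L$ and $\eps\le CL^2\ell^2$, the expected gap is at least
\[
c\,(1.069/1.02)^L\ell^2\ge1.02^L\eps
\]
for large $L$. As $\log(1/\eps)=\Theta(L^2)$, this proves the theorem.
\end{proof}

\appendix
\section{Missing Proofs in Section~\ref{sec:prelim}}\label{apx:prelim}

\subsection{Proof of Lemma~\ref{lem:osc}}
The function $g=f-\ell$ is convex and nonnegative, and its average over $4B$ is $\omega(f,E)$. For $x\in3.9B$, the value $g(x)$ is at most the average of $g$ over $x+0.1B$. This is at most $40^d\omega(f,E)$. A subgradient at a point of $3.5B$ therefore has norm at most $40^d\omega(f,E)/0.4$. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}
Let $f^\circ(y)=\max_{z\in2B}(\langle z,y\rangle-f(z))$, and define
\[
S_hf(x)=\log\int_{2B}\exp\Big(\frac{\langle x,y\rangle-f^\circ(y)}h\Big)\,dy.
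\]
For $x\in2B$, the exponent is at most $f(x)/h$, with equality at any $y_0\in\partial f(x)\subset B$. It is also $(4/h)$-Lipschitz in $y$. Bounding the integral from above on $2B$ and from below on $y_0+hB$ gives the approximation.

The derivatives of $S_hf$ are the cumulants of $Y/h$, where $Y$ has a log-concave density on $2B$. This gives the bounds on the gradient and the Hessian. Self-concordance follows from the inequality $|\E Z^3|\le2(\E Z^2)^{3/2}$, valid for every centered log-concave real random variable $Z$ \cite{BE15}. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}
Put $\gamma=1/160$. Let $P\subset U$ be maximal such that the sets $x+\gamma B_F(x)$ are disjoint. It is finite, because these sets are uniformly bounded and their volumes are bounded below.

For $y\in U$, the set $y+\gamma B_F(y)$ meets $x+\gamma B_F(x)$ for some $x\in P$. Applying Fact~\ref{fact:sc} at a common point gives $B_F(y)\subset4B_F(x)$. So $y\in x+5\gamma B_F(x)$, which is the covering property.

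Finally, suppose $z\in x+\frac12B_F(x)$. Then $x+\gamma B_F(x)$ lies in $z+2B_F(z)$ and has volume at least $(\gamma/2)^d|B_F(z)|$. By disjointness, this happens for at most $(4/\gamma)^d$ points $x\in P$. \qed

\end{document}
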